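\documentclass{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title[A Short Proof of Sensitivity for Coupled Inclusions]{A Short Proof of
Sensitivity and Robust Control Theorems for Coupled Inclusions with
State-Dependent Maximal Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Du, Mordukhovich, and Zeng studied Bolza problems for a semilinear inclusion
coupled to a state-dependent maximal monotone inclusion. They showed that the
optimal value depends continuously on the parameters, taking existence and
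stability of trajectories from a companion paper. We give a short proof of their
theorem that includes these prerequisites and uses only textbook facts. First,
each equation is solved separately for a prescribed forcing term. Second, the
coupling is restored by one nearest-point iteration on the forcing terms. The
argument gives continuity jointly in the parameters and in the control, for the
weak topology. The existence theorems for nominal, joint-design, min--max, and
Hurwicz control follow together in a few lines, the last one without its
additional semicontinuity hypothesis.
\end{abstract}

\maketitle

\section{Introduction}\label{s1}

This paper simplifies the sensitivity theory of Du, Mordukhovich, and Zeng
\cite{DMZ}. The data are real separable Hilbert spaces $E,H,Y$, an interval
$I=[0,b]$, metric parameter spaces $\Lambda,\Xi$, a bounded linear operator
$\mathcal B:Y\to E$, and the control set
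$\mathcal W_{ad}=\{w\in L^2(I,Y): w(t)\in W(t)\text{ a.e.}\}$.

\begin{problem}\label{p1}
Given $q=(w,\zeta,\eta)\in Q:=\mathcal W_{ad}\times\Lambda\times\Xi$, find
$z=(x,u):I\to V:=E\times H$ with
\begin{equation}\label{system}
\left\{\begin{aligned}
\dot x(t)&\in A_\zeta x(t)+F(t,x(t),u(t),\zeta)+\mathcal Bw(t),
 & x(0)&=x_0(\zeta),\\
\dot u(t)&\in-B(t,u(t),\eta)u(t)+G(t,x(t),u(t),\eta),
 & u(0)&=u_0(\eta).
\end{aligned}\right.
\end{equation}
The operator $A_\zeta$ generates a $C_0$-semigroup $T_\zeta$, and each
$B(t,u,\eta)$ is maximal monotone in $H$.
\end{problem}

Let $\mathcal S(q)\subset C(I,V)$ be the set of mild solutions, and put
\begin{gather*}
\mathcal J(z,q)=\int_0^b\ell(t,z(t),\zeta,\eta)\,dt+\varphi(z(b),\zeta,\eta),\\
m(q)=\inf_{z\in\mathcal S(q)}\mathcal J(z,q),\qquad
\mathcal M(q)=\{z\in\mathcal S(q):\mathcal J(z,q)=m(q)\}.
\end{gather*}
The main sensitivity theorem \cite[Theorem~4.1]{DMZ} states that $m$ is
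continuous in $(\zeta,\eta)$ when there is no control, that is, when
$W\equiv\{0\}$.

\subsection{Associated Control Problems}
Let $\mathcal P\subset\Lambda\times\Xi$ be nonempty and compact, let
$\alpha\in[0,1]$, and set $\mathcal R(w)=\frac12\|w\|_{L^2}^2$. The Hurwicz
problem is to minimize
\begin{equation}\label{hurwicz}
\alpha\inf_{(\zeta,\eta)\in\mathcal P}m(w,\zeta,\eta)
+(1-\alpha)\sup_{(\zeta,\eta)\in\mathcal P}m(w,\zeta,\eta)+\mathcal R(w)
\end{equation}
over $w\in\mathcal W_{ad}$. The other three problems of \cite{DMZ} correspond to
$\alpha=0$ (min--max control), $\alpha=1$ (joint design), and a singleton
$\mathcal P$ (nominal control).

\subsection{Related Work}
The proof in \cite{DMZ}, the only one known to us, has two layers. Existence, a
priori bounds, compactness, and Painlev\'e--Kuratowski continuity of
$\mathcal S$ are quoted as Theorems~3.1 and~3.2 from a companion paper
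(reference~58 there, which we have not seen). Compactness arguments for the
coupled trajectories are then carried out in each of Theorems~4.1, 4.2, 5.2 and
Lemma~5.1 of \cite{DMZ}.

Our tools have well-known origins.

\smallskip\noindent\textit{The monotone equation.}
The pseudo-distance is due to Vladimirov \cite{Vl}. Lemma~\ref{closure} and the
one-step estimate \eqref{onestep} are variants of lemmas of Kunze and Monteiro
Marques \cite{KM}. The discrete scheme in Lemma~\ref{monotone}, and uniqueness by
hypomonotonicity, are those used by Le \cite{Le} in finite dimensions. Existence
results in Hilbert spaces appear in \cite{SAM,To}.

\smallskip\noindent\textit{Decoupling.}
Treating an inclusion through the solution operator of the forced equation is
classical, as is the compactness of that operator for a compact semigroup; see
\cite{KOZ,Vr}. Aigner, Simsen, and Waurick \cite{ASW} recently used this approach
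to prove existence for a related coupled system.

\smallskip\noindent\textit{Stability.}
The nearest-point iteration is Filippov's \cite{Fi}. In a Bielecki-type weighted
norm it becomes the contraction argument of Nadler \cite{Na} and Lim \cite{Li}.
For earlier results on parameter dependence of evolution inclusions and their
optimal values, see \cite{Pa,PRR}. The passage from $\mathcal S$ to $m$ is
Berge's maximum theorem \cite{Be}, whose short proof we include.

\subsection{Contributions}
What we add is an arrangement of these tools that replaces both layers by one
short argument. No result of \cite{DMZ} or its companion is used, and no
existence theorem for differential inclusions is quoted.
\begin{itemize}
\item The unknown is the pair of forcing terms, which ranges over one explicit
weakly compact set. The coupled system needs neither a discretization nor a
topological fixed-point theorem.
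\item A single geometric series gives both the existence of solutions and the
lower semicontinuity of $\mathcal S$.
\item The control is treated as one more parameter, so the control problems need
no further analysis of the dynamics.
\end{itemize}
The argument also needs hypomonotonicity only for each fixed $\eta$, whereas
\cite{DMZ} assumes it across different values of $\eta$.
Example~\ref{example} shows that this matters.

\subsection{Notation}
The space $V$ has the product Hilbert norm, and $\|\cdot\|$ denotes the norm of
any of $E,H,Y,V$ or an operator norm. For a set $C$ we write $d(y,C)$ for the
distance to $C$ and $\|C\|=\sup_{y\in C}\|y\|$. The Hausdorff distance is
$\mathcal H$, and $\rightharpoonup$ is weak convergence. A multifunction
$C(\cdot)$ is measurable if every function $t\mapsto d(y,C(t))$ is Lebesgue
measurable; the definition in \cite{DMZ} implies this one.

\subsection{Outline}
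Section~\ref{s2} lists the standard facts we need. Section~\ref{s3} treats the
dynamics, Section~\ref{s4} proves the main theorem, and Section~\ref{s5} solves
the control problems. Section~\ref{s6} contains an example and two remarks that
are not needed for the proofs.

\section{Preliminaries}\label{s2}

Besides Gr\"onwall's inequality and the Arzel\`a--Ascoli theorem, we use three
facts about a separable Hilbert space $Z$.
\begin{itemize}
\item If $B$ is maximal monotone in $Z$, then $\mathrm{Id}+\tau B$ is onto for
every $\tau>0$ (Minty), and each nonempty value $Bu$ has an element $B^0u$ of
least norm \cite[Chapter~II]{Br}.
\item If $h:I\to Z$ is measurable and $C:I\rightrightarrows Z$ is measurable with
nonempty closed convex values, then $t\mapsto\proj_{C(t)}h(t)$ is measurable
\cite[Section~8.2]{AF}.
\item If $v_n\rightharpoonup v$ in $L^2(I,Z)$, then by Mazur's lemma suitable
convex combinations of the tails converge a.e.\ to $v$. Thus
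\begin{equation}\label{mazur}
v(t)\in\bigcap_{k\ge1}\overline{\operatorname{co}}\,\{v_n(t):n\ge k\}
\quad\text{for a.e. }t.
\end{equation}
\end{itemize}

The pseudo-distance $\dis(B_1,B_2)$ of two maximal monotone operators is the
least $d\in[0,\infty]$ such that
\begin{equation}\label{dis}
\langle y_1-y_2,u_2-u_1\rangle\le d\,(1+\|y_1\|+\|y_2\|)
\quad\text{whenever }y_1\in B_1u_1,\ y_2\in B_2u_2.
\end{equation}

\begin{lemma}\label{closure}
Let $B_n(t)$ and $B(t)$ be maximal monotone in $H$, let
$v_n\rightharpoonup v$ in $L^2(I,H)$, and let $\varepsilon_n\to0$. Suppose that
for a.e.\ $t$,
\[
v_n(t)\in B_n(t)u_n(t),\qquad
\dis(B_n(t),B(t))+\|u_n(t)-u(t)\|\le\varepsilon_n.
\]
Then $v(t)\in B(t)u(t)$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
Since $\varepsilon_nv_n\to0$ in $L^2$, we may pass to a subsequence along which
$\varepsilon_nv_n(t)\to0$ a.e. Fix $t$ at which this, \eqref{mazur}, and the
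hypotheses hold. Whenever $y\in B(t)a$, inequality \eqref{dis} gives
\[
\langle v_n(t)-y,a-u(t)\rangle\le\varepsilon_n(1+\|v_n(t)\|+\|y\|)\to0.
\]
Hence $\langle v(t)-y,a-u(t)\rangle\le0$ by \eqref{mazur}, and maximality of
$B(t)$ finishes the proof.
\end{proof}

\section{Assumptions and Stability of Trajectories}\label{s3}

\subsection{Standing Assumptions}
Write $\Phi(t,z,q)=F(t,x,u,\zeta)\times G(t,x,u,\eta)\subset V$. The following
hypotheses are in force throughout. The quantities $M,k,\varrho_r,\beta_r$ may
depend on a bounded set $D\subset\Lambda\times\Xi$ in which the parameters vary.
As usual, exceptional null sets of times do not depend on the other variables.

\begin{itemize}
\item[$H(A)$] $T_\zeta(t)$ is compact for $t>0$, and $\|T_\zeta(t)\|\le M$ on
$I$. If $\zeta_n\to\zeta$, then $T_{\zeta_n}(\cdot)x\to T_\zeta(\cdot)x$
uniformly on $I$ for each $x\in E$, and $T_{\zeta_n}\to T_\zeta$ in operator
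norm uniformly on $[\delta,b]$ for each $\delta\in(0,b)$.

\item[$H(B)$] There are $\theta\in W^{1,2}(I)$, $\lambda\in[0,1)$, and
$\lambda',M_B>0$ such that:
\begin{enumerate}[\rm(i)]
\item $\dis(B(t,u,\eta),B(s,v,\eta'))\le|\theta(t)-\theta(s)|+\lambda\|u-v\|
+\lambda'(1+\|v\|)d_\Xi(\eta,\eta')$;
\item $\|B^0(t,u,\eta)v\|\le M_B(1+\|u\|+\|v\|)$ for $v$ in the domain of
$B(t,u,\eta)$;
\item for bounded $\Omega\subset H\times\Xi$, every bounded subset of the union
of the domains of $B(t,u,\eta)$, $t\in I$, $(u,\eta)\in\Omega$, is relatively
compact;
\item for each $r>0$ there is $\varrho_r\in L^1(I,\mathbb R_+)$ with
$\langle v_1-v_2,u_1-u_2\rangle\ge-\varrho_r(t)\|u_1-u_2\|^2$ whenever
$\|u_i\|\le r$ and $v_i\in B(t,u_i,\eta)u_i$.
\end{enumerate}

\item[$H(\Phi)$] $\Phi$ has nonempty closed convex values and is measurable in
$t$. For a.e.\ $t$ it is $\mathcal H$-continuous in $(\zeta,\eta)$ and
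satisfies, with $k\in L^1(I,\mathbb R_+)$,
\[
\|\Phi(t,z,q)\|\le M(1+\|z\|),\qquad
\mathcal H(\Phi(t,z,q),\Phi(t,z',q))\le k(t)\|z-z'\|.
\]

\item[$H(0)$] The maps $x_0,u_0$ are continuous and bounded on bounded sets, and
$u_0(\eta)$ lies in the domain of $B(0,u_0(\eta),\eta)$.

\item[$H(\mathcal J)$] $\varphi$ is continuous, and $\ell$ is measurable in $t$
and, for a.e.\ $t$, continuous in $(z,\zeta,\eta)$. For each $r>0$ there is
$\beta_r\in L^1(I)$ with $|\ell(t,z,\zeta,\eta)|\le\beta_r(t)$ a.e.\ when
$\|z\|\le r$.

\item[$H(W)$] $W$ is measurable with nonempty closed convex values, and
$\|W(t)\|\le\phi_W(t)$ a.e.\ for some $\phi_W\in L^2(I)$.
\end{itemize}

All of these follow from the hypotheses in \cite[Section~3.1]{DMZ}. Indeed,
$H(A)$, $H(0)$, and $H(W)$ are unchanged, and $H(B)$ is weaker in (i) and (iv).
The conditions there on $F$ and $G$ give $H(\Phi)$, because
$d((f,g),F\times G)^2=d(f,F)^2+d(g,G)^2$. Adding the bounds $H(\ell)$(ii), with
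$y=0$, and $H(\ell)$(iv) there gives the majorant in $H(\mathcal J)$.

The set $\mathcal W_{ad}$ contains $t\mapsto\proj_{W(t)}0$ and is bounded,
closed, and convex in the separable space $L^2(I,Y)$. \emph{We give it the weak
topology}, in which it is compact and metrizable. Thus $Q$ is metrizable.

\subsection{The Two Uncoupled Equations}
For $f\in L^2(I,E)$ put
\[
X_\zeta f(t)=T_\zeta(t)x_0(\zeta)+\int_0^tT_\zeta(t-s)f(s)\,ds,
\]
and for $g\in L^2(I,H)$ consider the problem
\begin{equation}\label{forced}
u\in W^{1,1}(I,H),\qquad u(0)=u_0(\eta),\qquad
g(t)-\dot u(t)\in B(t,u(t),\eta)u(t)\quad\text{a.e.}
\end{equation}
A \emph{mild solution} of \eqref{system} is a pair $z=(x,u)\in C(I,V)$ such that
$x=X_\zeta(f+\mathcal Bw)$ and \eqref{forced} holds for some measurable selection
$(f,g)$ of $\Phi(\cdot,z(\cdot),q)$. Such a selection is essentially bounded by
$H(\Phi)$.

\begin{lemma}\label{linear}
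If $\zeta_n\to\zeta$ and $f_n\rightharpoonup f$ in $L^2(I,E)$, then
$X_{\zeta_n}f_n\to X_\zeta f$ in $C(I,E)$.
\end{lemma}

\begin{proof}
Define $L_\zeta:L^2(I,E)\to E$ by $L_\zeta a=\int_0^bT_\zeta(s)a(s)\,ds$. This
operator is compact, since for each $\delta\in(0,b)$ it is within $M\sqrt\delta$
of the compact operator
$a\mapsto T_\zeta(\delta)\int_\delta^bT_\zeta(s-\delta)a(s)\,ds$. Also
$L_{\zeta_n}\to L_\zeta$ in norm, since
$\|L_{\zeta_n}-L_\zeta\|\le2M\sqrt\delta
+\sqrt b\,\sup_{[\delta,b]}\|T_{\zeta_n}-T_\zeta\|$.

Extend $f_n$ and $f$ by zero, and let $t_n\to t$ in $I$. Translations are
strongly continuous on $L^2(\mathbb R,E)$, so
$f_n(t_n-\cdot)\rightharpoonup f(t-\cdot)$ in $L^2(I,E)$. Therefore
\[
X_{\zeta_n}f_n(t_n)=T_{\zeta_n}(t_n)x_0(\zeta_n)+L_{\zeta_n}[f_n(t_n-\cdot)]
\to X_\zeta f(t).
\]
As $t_n\to t$ was arbitrary, $X_\zeta f$ is continuous (take constant data) and
the convergence is uniform.
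\end{proof}

\begin{lemma}\label{monotone}
Problem \eqref{forced} has a unique solution $U_\eta g$, and it belongs to
$W^{1,2}(I,H)$. With constants uniform for $\eta$ in a bounded set:
\begin{enumerate}[\rm(a)]
\item $\|U_\eta g(t)\|\le c\,(1+\int_0^t\|g\|)$;
\item $\|U_\eta g(t)-U_\eta\tilde g(t)\|\le c_R\int_0^t\|g-\tilde g\|$ if
$\|g\|_{L^2},\|\tilde g\|_{L^2}\le R$;
\item if $\eta_n\to\eta$ and $g^n\rightharpoonup g$ in $L^2(I,H)$, then
$U_{\eta_n}g^n\to U_\eta g$ in $C(I,H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Comparison.}
Let $u,\tilde u$ be solutions for $g,\tilde g$, both bounded by $r$, and put
$e=\|u-\tilde u\|$. By $H(B)$(iv),
$e\dot e\le\varrho_re^2+\|g-\tilde g\|e$ a.e. Since $\dot e=0$ a.e.\ on
$\{e=0\}$, we get $\dot e\le\varrho_re+\|g-\tilde g\|$, and so
$e(t)\le\exp(\|\varrho_r\|_{L^1})\int_0^t\|g-\tilde g\|$. This proves uniqueness
and shows that (b) follows from (a).

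\smallskip\noindent\textbf{Step 2: Approximate solutions.}
Let $\tau=b/n$ and $t_i=i\tau$, and let $g_i$ be the mean of $g$ on
$[t_i,t_{i+1}]$. Starting from $u_{-1}=u_0=u_0(\eta)$, use Minty's theorem to
choose $u_{i+1}$ with
\begin{equation}\label{scheme}
g_i-\frac{u_{i+1}-u_i}{\tau}\in B(t_{i+1},u_i,\eta)u_{i+1},\qquad 0\le i<n.
\end{equation}
Put $\delta_i=\|u_i-u_{i-1}\|$, $y_i=B^0(t_i,u_{i-1},\eta)u_i$, and
\[
a_i=\tau(1+\|g_i\|+\|y_i\|),\qquad
d_i=|\theta(t_{i+1})-\theta(t_i)|+\lambda\delta_i.
\]
Apply \eqref{dis} and $H(B)$(i) to \eqref{scheme} and to
$y_i\in B(t_i,u_{i-1},\eta)u_i$. After multiplication by $\tau$ this gives
$\delta_{i+1}^2-a_i\delta_{i+1}\le d_i(\delta_{i+1}+a_i)$. The left side is at
least $(\delta_{i+1}-2a_i)(\delta_{i+1}+a_i)$, so
\begin{equation}\label{onestep}
\delta_{i+1}\le d_i+2a_i\le\lambda\delta_i+\int_{t_i}^{t_{i+1}}\psi+C\tau r_i.
\end{equation}
Here $\psi=|\dot\theta|+2\|g\|$, $C=2+4M_B$, and
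$r_i=1+\|u_0\|+\delta_1+\dots+\delta_i$; we used $\|y_i\|\le2M_Br_i$, which
follows from $H(B)$(ii).

Let $u^n$ be the piecewise affine interpolant of the $u_i$, so that
$\|\dot u^n\|_{L^2}^2=\sum\delta_i^2/\tau$. Recall that $\delta_0=0$. Summing
\eqref{onestep} over $i<j$, and taking $\ell^2$-norms in \eqref{onestep}, we get
respectively
\[
(1-\lambda)(r_j-r_0)\le\int_0^{t_j}\psi+C\tau\sum_{i<j}r_i,\qquad
(1-\lambda)\|\dot u^n\|_{L^2}\le\|\psi\|_{L^2}+C\sqrt b\,r_n.
\]
The discrete Gr\"onwall inequality now yields, with $c$ independent of $n$ and
$g$,
\begin{equation}\label{bounds}
\|u^n(t_j)\|\le r_j\le c\Big(1+\int_0^{t_j}\|g\|\Big),\qquad
\|\dot u^n\|_{L^2}\le c\,(1+\|g\|_{L^2}).
\end{equation}

\smallskip\noindent\textbf{Step 3: Passage to the limit.}
Let $\eta_n\to\eta$ and $g^n\rightharpoonup g$, and let
$\sigma_n,\pi_n:I\to I$ tend uniformly to the identity. Consider any bounded
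sequence $(u^n)$ in $W^{1,2}(I,H)$ with $u^n(0)=u_0(\eta_n)$ and
\begin{equation}\label{approx}
g^n(t)-\dot u^n(t)\in B\big(\sigma_n(t),u^n(\pi_n(t)),\eta_n\big)\,
u^n(\sigma_n(t))\quad\text{a.e.}
\end{equation}
We claim that $u^n$ converges uniformly to a solution of \eqref{forced}.

The $u^n$ are uniformly bounded and equicontinuous. By $H(B)$(iii), one compact
set contains $u^n(\sigma_n(t))$ for all $n$ and a.e.\ $t$. The distance from
$u^n(t)$ to this set therefore tends to zero uniformly on $I$. By the
Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which
$u^n\to u$ uniformly and $\dot u^n\rightharpoonup\dot u$. By $H(B)$(i),
Lemma~\ref{closure} applies to \eqref{approx} and shows that $u$ solves
\eqref{forced}. Uniqueness proves the claim.

The interpolants of Step~2 satisfy \eqref{approx} with $\eta_n=\eta$ and with
$(\pi_n,\sigma_n,g^n)=(t_i,t_{i+1},g_i)$ on $(t_i,t_{i+1})$, and these step
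functions $g^n$ converge to $g$ in $L^2$. Hence $U_\eta g$ exists and inherits
both bounds \eqref{bounds}, the first of which is (a). These bounds allow us to
apply the claim to $u^n=U_{\eta_n}g^n$ with $\sigma_n=\pi_n=\mathrm{id}$, which
gives (c).
\end{proof}

\subsection{The Coupled System}

\begin{theorem}\label{stability}
The set $\mathcal S(q)$ is nonempty for every $q\in Q$. If $q_n\to q$ in $Q$,
then, in $C(I,V)$:
\begin{enumerate}[\rm(a)]
\item every sequence $z_n\in\mathcal S(q_n)$ has a subsequence converging to a
point of $\mathcal S(q)$;
\item every $z\in\mathcal S(q)$ is the limit of a sequence
$z_n\in\mathcal S(q_n)$.
\end{enumerate}
In particular, $\mathcal S$ has compact values and is Painlev\'e--Kuratowski
continuous.
\end{theorem}

\begin{proof}
Fix a bounded set $D$ containing the parameters of $q$ and of all $q_n$. For
$p=(w,\zeta,\eta)\in\mathcal W_{ad}\times D$ and $h=(f,g)\in L^2(I,V)$ set
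\[
Z_ph=\big(X_\zeta(f+\mathcal Bw),U_\eta g\big),\qquad
\Gamma_ph(t)=\Phi(t,Z_ph(t),p).
\]
Let $\Fix(p)$ be the set of $h$ with $h(t)\in\Gamma_ph(t)$ a.e. Then
$\mathcal S(p)=Z_p(\Fix(p))$.

By the formula for $X_\zeta$, Lemma~\ref{monotone}(a), and $H(\Phi)$, there is
$N$, independent of $p$ and $h$, with
$\|\Gamma_ph(t)\|\le N(1+\int_0^t\|h\|)$ a.e. Consider the weakly compact set
\[
K=\{h\in L^2(I,V):\|h(t)\|\le Ne^{Nt}\text{ a.e.}\}.
\]
It contains $\Fix(p)$ by Gr\"onwall's inequality. If $h\in K$, it also contains
every measurable selection of $\Gamma_ph$, because
$N(1+\int_0^tNe^{Ns}ds)=Ne^{Nt}$. Similarly, Lemma~\ref{monotone}(b) gives a
constant multiple $\kappa$ of $k$, independent of $p$, with
\begin{equation}\label{volterra}
\mathcal H(\Gamma_ph(t),\Gamma_p\tilde h(t))\le\kappa(t)\int_0^t\|h-\tilde h\|
\quad\text{a.e.},\qquad h,\tilde h\in K.
\end{equation}
Finally, Lemma~\ref{linear}, Lemma~\ref{monotone}(c), and $H(\Phi)$ show that,
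also along subsequences,
\begin{equation}\label{continuity}
h_n\rightharpoonup h\quad\Longrightarrow\quad
Z_{q_n}h_n\to Z_qh\ \text{ in }C(I,V),\qquad
\mathcal H(\Gamma_{q_n}h_n(t),\Gamma_qh(t))\to0\ \text{ a.e.}
\end{equation}

\smallskip\noindent\textbf{Step 1: Proof of (a).}
Write $z_n=Z_{q_n}h_n$ with $h_n\in\Fix(q_n)\subset K$, and pass to a subsequence
with $h_n\rightharpoonup h$. By \eqref{continuity}, $z_n\to Z_qh$ and
$d(h_n(t),\Gamma_qh(t))\to0$ a.e. Since $\Gamma_qh(t)$ is closed and convex,
\eqref{mazur} gives $h\in\Fix(q)$.

\smallskip\noindent\textbf{Step 2: Existence and proof of (b).}
Given $p$ and $h_0\in K$, define
\[
h_{j+1}(t)=\proj_{\Gamma_ph_j(t)}h_j(t),\qquad j\ge0.
\]
The function $d(y,\Phi(t,z,p))$ is measurable in $t$ and continuous in $z$, so
$\Gamma_ph_j$ is measurable. Hence $h_{j+1}$ is measurable and lies in $K$. As
$h_{j+1}(t)\in\Gamma_ph_j(t)$, estimate \eqref{volterra} gives
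\[
\|h_{j+2}(t)-h_{j+1}(t)\|\le\kappa(t)\int_0^t\|h_{j+1}-h_j\|.
\]
Give $L^1(I,V)$ the equivalent norm
$\|h\|_*=\int_0^b\exp(-2\int_0^t\kappa)\|h(t)\|\,dt$. By Fubini's theorem,
$\|h_{j+2}-h_{j+1}\|_*\le\frac12\|h_{j+1}-h_j\|_*$. Thus $h_j$ converges in $L^1$
to some $\bar h\in K$. By \eqref{volterra},
$d(h_{j+1}(t),\Gamma_p\bar h(t))\to0$ a.e., so $\bar h\in\Fix(p)$. Summing the
geometric series, we obtain
\begin{equation}\label{filippov}
\|\bar h-h_0\|_*\le2\|h_1-h_0\|_*\le2\int_0^bd(h_0(t),\Gamma_ph_0(t))\,dt.
\end{equation}

The choice $p=q$, $h_0=0$ shows that $\mathcal S(q)\ne\emptyset$. For (b), write
$z=Z_qh_0$ with $h_0\in\Fix(q)$, and let $\bar h_n\in\Fix(q_n)$ be the limit of
the iteration with $p=q_n$. The integrand in \eqref{filippov} is at most
$2Ne^{Nb}$, and it tends to zero a.e.\ by \eqref{continuity}. So
$\bar h_n\to h_0$ in $L^1$, and also in $L^2$ since $K$ is uniformly bounded. By
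\eqref{continuity}, $Z_{q_n}\bar h_n\to z$.
\end{proof}

\section{Sensitivity of Optimal Values and Optimal Pairs}\label{s4}

We can now prove the main theorem. Its special case $W\equiv\{0\}$ contains
Theorem~4.1 of \cite{DMZ}, together with Proposition~4.1 and Theorem~4.2 there.

\begin{theorem}\label{main}
Under the standing assumptions, $m:Q\to\mathbb R$ is continuous, and
$\mathcal M:Q\rightrightarrows C(I,V)$ is upper semicontinuous with nonempty
compact values.
\end{theorem}

\begin{proof}
By $H(\mathcal J)$ and dominated convergence, $\mathcal J$ is continuous on
$C(I,V)\times Q$. Since $\mathcal S(q)$ is nonempty and compact, so is
$\mathcal M(q)$, and $m(q)$ is finite.

Let $q_n\to q$. Applying Theorem~\ref{stability}(b) to a point of $\mathcal M(q)$
gives $\limsup m(q_n)\le m(q)$. Now take any $z_n\in\mathcal M(q_n)$. By
Theorem~\ref{stability}(a), every subsequence has a further subsequence
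converging to some $z\in\mathcal S(q)$, and along it
\[
m(q)\le\mathcal J(z,q)=\lim m(q_n)\le m(q).
\]
Hence $m(q_n)\to m(q)$ along the whole sequence, and $z\in\mathcal M(q)$. In
particular, no subsequence of $(z_n)$ stays outside an open set containing
$\mathcal M(q)$. This is upper semicontinuity.
\end{proof}

\section{Optimal Control, Joint Design, and Robustness}\label{s5}

\begin{theorem}\label{control}
Under the standing assumptions, let $\mathcal P\subset\Lambda\times\Xi$ be
nonempty and compact. Then $m+\mathcal R$ attains its minimum on
$\mathcal W_{ad}\times\mathcal P$, and for every $\alpha\in[0,1]$ the functional
\eqref{hurwicz} attains its minimum on $\mathcal W_{ad}$.
\end{theorem}

\begin{proof}
Fix a metric for the weak topology of $\mathcal W_{ad}$. By Theorem~\ref{main},
$m$ is uniformly continuous on the compact space
$\mathcal W_{ad}\times\mathcal P$. So the infimum and the supremum in
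\eqref{hurwicz} are attained and are continuous in $w$. Since $\mathcal R$ is
weakly lower semicontinuous, each objective is a lower semicontinuous function on
a nonempty compact space.
\end{proof}

This contains Theorems~5.1--5.4 of \cite{DMZ}. For the first of them, take
$\Lambda$ and $\Xi$ to be singletons. The last of them assumes in addition that
$m$ is jointly lower semicontinuous, which Theorem~\ref{main} shows to be
automatic.

\section{An Example and Concluding Remarks}\label{s6}

\begin{example}[Scalar moving barrier]\label{example}
The scalar experiments of \cite[Section~6]{DMZ} use $H=\mathbb R$,
$|\eta|\le0.15$, and the normal cones
\[
B(t,u,\eta)=N_{[\beta,\infty)},\qquad\beta=0.5\sin3t+(0.4+\eta)u.
\]
Since $\dis(N_{[\beta,\infty)},N_{[\beta',\infty)})\le|\beta-\beta'|$, condition
$H(B)$(i) holds with $\theta(t)=1.5t$, $\lambda=0.55$, and $\lambda'=1$.
Conditions (ii) and (iii) are immediate. Moreover,
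\[
B(t,u,\eta)u=N_{[a_\eta(t),\infty)}(u),\qquad
a_\eta(t)=\frac{0.5\sin3t}{0.6-\eta},
\]
so (iv) holds with $\varrho_r=0$. The version of (iv) in \cite{DMZ}, which allows
$v_i\in B(t,u_i,\eta_i)u_i$ with $\eta_1\ne\eta_2$, fails for this family. To see
this when $\sin3t\ne0$, take $u_1=a_{\eta_1}(t)>u_2=a_{\eta_2}(t)$ and $v_2=0$,
and let $v_1\to-\infty$.
\end{example}

\begin{remark}
The a priori bounds quoted in \cite[Theorem~3.1]{DMZ} also follow. Since
$\Fix(p)\subset K$, the solutions and their forcing terms are uniformly bounded
for parameters in a bounded set $D$. Summing \eqref{onestep} over $j\le i<l$
gives
\[
(1-\lambda)\|u_l-u_j\|\le\lambda\delta_j+\int_{t_j}^{t_l}(\psi+Cr_n),
\]
where $\delta_j\le\sqrt\tau\,\|\dot u^n\|_{L^2}\to0$. In the limit,
$\|\dot u\|\le b_D(1+|\dot\theta|)$ a.e.\ for a constant $b_D$.
\end{remark}

\begin{remark}
One may require in \eqref{forced} that $u(t)$ lie in the domain of
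$B(t,u(t),\eta)$ for \emph{every} $t$; this does not change the solutions.
Indeed, choose times $t_n\to t$ at which the inclusion holds. By $H(B)$(ii), a
subsequence of $B^0(t_n,u(t_n),\eta)u(t_n)$ converges weakly. By
Lemma~\ref{closure}, applied to constant functions, its limit lies in
$B(t,u(t),\eta)u(t)$.
\end{remark}

\end{document}
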